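# A Square-Root Communication Law for Two-Machine Improper AUC Maximization with Finite-Precision Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits must be exchanged to maximize AUC when the data are split arbitrarily among machines. Consider any class of scoring functions described by $W$ bits, such as a deep network with finite-precision weights, on inputs of $d\le W$ bits. Sending a random sample reaches the best AUC in the class within $\epsilon$ at a cost of $O(Wd/\epsilon^2)$ bits. We show that two machines, with shared randomness and unlimited local computation, need only $\widetilde O(W\sqrt d/\epsilon^2)$ bits. The protocol is improper: both machines output the same ensemble of thresholded models. It needs no surrogate loss, smoothness or Polyak-Łojasiewicz condition.

For constant $\epsilon$ the bound is optimal up to a logarithmic factor. For large $d$ and $W\le 2^{d/2}$, we give a class of ReLU networks and random instances on which the best network has expected AUC at least $0.99$, yet exceeding $0.51$ takes $\Omega(W\sqrt d/\log d)$ bits. For $K$ machines and a server that must also learn the scorer, we obtain $\widetilde O(K^6Wd^{2/3}/\epsilon^2)$ bits.

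## 1. Introduction

The area under the ROC curve (AUC) is a standard criterion for imbalanced classification. It is awkward to optimize in a distributed system, because it compares positive and negative examples that may be stored on different machines.

Guo et al. (2020) addressed this difficulty for deep networks. They replaced AUC by a square surrogate, used its min-max form (Ying et al., 2016), and averaged local iterates periodically. Under a Polyak-Łojasiewicz (PL) condition with constant $\mu$, their algorithm CoDA exchanges the model $\widetilde O(\mu^{-3/2}\epsilon^{-1/2})$ times when the number of machines is fixed. Yuan et al. (2021) reduced this to $\widetilde O(1/\mu)$.

These guarantees concern the surrogate, and the PL condition excludes every suboptimal stationary point. They leave open the cost of the original task, which is to match the best AUC attainable by a given architecture. To our knowledge, the best general solution has been to send data. If a model takes $W$ bits and an input takes $d$ bits, then $O(W/\epsilon^2)$ random examples suffice. This costs as much as $O(d/\epsilon^2)$ copies of the model.

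**We show that for two machines and constant $\epsilon$, the worst-case cost is that of about $\sqrt d$ copies.** Throughout, we count bits, allow shared randomness and unlimited local computation, and allow the output to lie outside the class.

**Table 1.** Communication for a fixed number of machines. One model is counted as $W$ bits. The first two methods are computationally efficient, while the other upper bounds use exhaustive search.

| Method | Guarantee | Setting | Bits |
|---|---|---|---|
| CoDA (Guo et al., 2020) | surrogate | smooth, PL | $\widetilde O(W/(\mu^{3/2}\epsilon^{1/2}))$ |
| CODASCA (Yuan et al., 2021) | surrogate | smooth, PL | $\widetilde O(W/\mu)$ |
| Sending a sample | AUC | with a server | $O(Wd/\epsilon^2)$ |
| Theorem 1(ii) | AUC, improper | with a server | $\widetilde O(Wd^{2/3}/\epsilon^2)$ |
| Theorem 1(i) | AUC, improper | two machines | $\widetilde O(W\sqrt d/\epsilon^2)$ |
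| Theorem 2(i) | AUC, any output | two machines, constant $\epsilon$ | $\Omega(W\sqrt d/\log d)$ |

**The main idea** is that a machine can name a suitably sampled network with far fewer than $W$ bits, because the receiver can use its own data to guess it. If the two machines' evaluations of the network differ by $v$, naming it costs about $W|v|$ bits (for constant $\epsilon$). The same difference improves their common scorer by about $v^2$ in a bounded potential. Only $O(d)$ networks have to be named, so $\sum v^2=O(1)$ gives a total cost of $W\sum|v|=O(W\sqrt d)$.

Our results are the following.

- For every class of at most $2^W$ scorers on inputs of $d\le W$ bits, and every split of the data, two machines can match the best AUC within $\epsilon$ using $\widetilde O(W\sqrt d/\epsilon^2)$ bits. The same protocol solves agnostic binary classification.
- For $K$ machines and a server, $\widetilde O(K^6Wd^{2/3}/\epsilon^2)$ bits suffice. For every fixed $K$ this is polynomially below $Wd/\epsilon^2$.
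- For large $d$, $d\le W\le2^{d/2}$ and a small constant $\epsilon$, some class of constant-depth ReLU networks requires $\Omega(W\sqrt d/\log d)$ bits. Deterministic protocols with a common output require $\Omega(Wd/\log d)$ bits, so the saving depends on randomness.

## 2. Related Work

**Distributed AUC Maximization.** Work after CoDA has treated heterogeneous data (Yuan et al., 2021), general pairwise surrogates (Guo et al., 2023) and cyclic participation (Vangapally et al., 2026). These results give stationarity of a surrogate, or optimality under a PL condition. Gopalan et al. (2025) study the two-party cost of estimating a fixed pairwise expectation, which includes the AUC of one given scorer. Our problem is to compete with exponentially many scorers.

**Communication Complexity of Learning.** For a class of VC dimension $V$, distributed boosting sends $\widetilde O(V)$ examples in the realizable case (Balcan et al., 2012; Daumé et al., 2012). Agnostic boosting loses a constant factor in the error (Chen et al., 2016). For additive error $\epsilon$, Kane et al. (2019) prove worst-case bounds of $\widetilde\Omega(1/\epsilon)$ and $\widetilde O_V(\epsilon^{-2+2/(V+1)})$ examples. Measured in bits, these protocols all pay the product $Vd$. We improve on this product when $V\gg W/\sqrt d$, and in particular when $V$ and $W$ agree up to logarithmic factors.

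**Tools.** The ingredients of our proofs come from earlier work.

- Approximating a distribution by multiplicative weights, with tests drawn by the exponential mechanism, is the method of Hardt et al. (2012), building on McSherry & Talwar (2007) and Hardt & Rothblum (2010).
- Lemma 1 is a variant of the sampling-and-hashing protocol of Braverman & Rao (2014).
- Our scorer update is a multiaccuracy boosting step (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Lemma 4 adapts the indistinguishability argument of Gopalan et al. (2023) to AUC.
- The lower bound uses the Hellinger argument of Bar-Yossef et al. (2004) for gap-$\ell_\infty$, and a strong data processing inequality (Ahlswede & Gács, 1976; Braverman et al., 2016).

The new step in the upper bound is to charge the cost of naming a test to the boosting progress made by that test.

## 3. Preliminaries and Notations

Machine $k\in[K]$ holds a distribution $\mathbb P_k$ on $\mathcal X\times\{\pm1\}$, for example the empirical distribution of its data. It can compute expectations under $\mathbb P_k$ exactly. Let $p\in(0,1)$ be the positive rate of the mixture $\frac1K\sum_k\mathbb P_k$, and let $P_+,P_-$ be the class-conditional laws of the mixture. As in Guo et al. (2020), $p$ is known.

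Let $\psi(t)$ equal $1$, $\frac12$, $0$ for $t>0$, $t=0$, $t<0$ respectively. For finite measures $P,P'$ on $\mathcal X$, put
$$A(h;P,P')=\sum_{x,x'}P(x)P'(x')\,\psi(h(x)-h(x')),\qquad \mathrm{AUC}(h)=A(h;P_+,P_-).$$

**Assumption 1.** The domain $\mathcal X$ and the class $\mathcal H$ of functions $\mathcal X\to\mathbb R$ are known to all parties. They satisfy $|\mathcal X|\le2^d$ and $|\mathcal H|\le2^W$ for integers $1\le d\le W$.

**Remark.** Any architecture whose weights are stored in $W\ge d$ bits qualifies, whatever its depth and activations. Nothing is assumed about the $\mathbb P_k$.

We use two communication models. In the *two-machine model*, $K=2$, the machines talk directly, and both must output the same scorer. In the *server model*, messages pass through a server that holds no data, and the server and all machines must output the same scorer. In both models the parties share random coins, and the cost is the worst-case total number of bits sent.

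**Notations.** We write $\nu(u)=\sum_x\nu(x)u(x)$. A *source* is one of the $2K$ pairs (machine, label). The sources have measures
$$\nu_{(k,+)}(x)=\frac{\mathbb P_k(x,1)}{2Kp},\qquad \nu_{(k,-)}(x)=\frac{\mathbb P_k(x,-1)}{2K(1-p)}.$$
The positive sources sum to $P_+/2$ and the negative ones to $P_-/2$. A *pair* $(a,b)$ consists of a positive source $a$ and a negative source $b$, so there are $K^2$ pairs.

The protocol maintains positive functions $q_c$ on $\mathcal X$, one for each source, with $\sum_cq_c\equiv1$. They predict which source an input came from. The current scorer is
$$f=\sum_{a\text{ positive}}q_a .$$
The current list of *tests* is
$$\mathcal G=\big\{\,x\mapsto\pm\mathbb I[h(x)\ge h(x_0)]\;:\;h\in\mathcal H\cup\{f\},\ x_0\in\mathcal X\,\big\}.$$
It has at most $2^n$ entries, where $n=W+d+2$. The *imbalance* of a pair on a test is
$$v_{ab}(g)=\nu_a(q_b\,g)-\nu_b(q_a\,g).$$
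Each test has constant sign and each source has mass at most $1/2$, so $|v_{ab}(g)|\le1/2$.

## 4. Main Result and Theoretical Analysis

Algorithm 1 changes $q$ until every pair has small imbalance on every test. The difficulty is that when $a$ and $b$ lie on different machines, neither machine can evaluate $v_{ab}$.

The two machines of such a pair therefore keep a common *reference distribution* $M_{ab}$ on $\mathcal X\cup\{\bot\}$. Here $\bot$ is a dummy point at which all tests vanish. They compare their own data with the reference through the scores
$$s_a(g)=\nu_a(q_bg)-M_{ab}(q_bg),\qquad s_b(g)=\nu_b(q_ag)-M_{ab}(q_bg).\tag{1}$$
Each machine can compute its own score. Both scores lie in $[-1,1]$, and $s_a-s_b=v_{ab}$.

---

**Algorithm 1: BALANCE**$(\eta,\delta,\ell)$, where $0<\delta\le\eta\le1$

Set $q_c\equiv1/(2K)$, make every $M_{ab}$ uniform, and mark all pairs open. While some pair is open, take the first open pair $(a,b)$ and perform the following iteration.

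1. *Find a test.*
   - If $a,b$ lie on one machine, it computes a maximizer $g$ of $v_{ab}$ over $\mathcal G$. It reports "balanced" if $v_{ab}(g)\le12\eta$.
   - Otherwise the two machines run AGREE, which returns a test $g$ or reports "balanced".

   On a report of "balanced", close the pair and end the iteration.
2. Round each of the two terms of $v_{ab}(g)$ to the nearest multiple of $\delta/4$, and exchange them. Their difference $\tilde v$ satisfies $|\tilde v-v_{ab}(g)|\le\delta/4$.
3. *Scorer update.* If $|\tilde v|\ge\delta$, set simultaneously
$$q_a\leftarrow q_a\big(1+\tfrac{\tilde v}2q_bg\big),\qquad q_b\leftarrow q_b\big(1-\tfrac{\tilde v}2q_ag\big).$$
Announce $(a,b,g,\tilde v)$ to every party that does not yet know it, and reopen all pairs.
4. *Reference update.* If $|\tilde v|<\delta$, replace $M_{ab}$ by the distribution proportional to $M_{ab}\,e^{\eta q_bg}$.

When all pairs are closed, return $f$.

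---

**Algorithm 2: AGREE**, with $\lambda=n/\eta$

1. Each side $c\in\{a,b\}$ sends $z_c=\lceil\log_2\sum_{g\in\mathcal G}2^{\lambda s_c(g)}\rceil$. Let $z=\max(z_a,z_b)$. If $z\le6n$, report "balanced".
2. For each test $g$, draw from fresh shared coins an independent uniform $\xi_g\in[0,1]$ and an independent infinite random bit string $r_g$. Define the private lists
$$\Lambda_c(j)=\{g:\ \xi_g\le2^{\lambda s_c(g)-z+j}\}.$$
3. The *speaker* is the side $c$ with $z_c=z$ (side $a$ in a tie). It picks any $g\in\Lambda_c(\ell)$ with $\lambda s_c(g)\ge z-n-2$. If there is none, the call fails.
4. For $j=\ell,2\ell,4\ell,\dots$, the speaker sends the first $2j$ bits of $r_g$. The listener $c'$ replies whether some $g'\in\Lambda_{c'}(j)$ has a string $r_{g'}$ with this prefix. If so, it adopts $g'$ and the call ends.

---

**Theorem 1.** *Suppose Assumption 1 holds. Let $\epsilon,\zeta\in(0,1/2)$ and $L=\log(WK/(\epsilon\zeta))$. Run Algorithm 1 with $\eta=\epsilon/(240K^2)$, a suitable $\ell=O(L)$, and $\delta$ as below. With probability at least $1-\zeta$, all parties output the same scorer $f$, not necessarily in $\mathcal H$, and*
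$$\mathrm{AUC}(f)\ge\max_{h\in\mathcal H}\mathrm{AUC}(h)-\epsilon .$$

*(i) In the two-machine model, with $\delta=\eta d^{-1/2}$, the cost is $O\big((W\sqrt d+dL)/\epsilon^2\big)$ bits.*

*(ii) In the server model, with $\delta=\eta d^{-1/3}$, the cost is $O\big(K^6(Wd^{2/3}+dL^2)/\epsilon^2\big)$ bits.*

**Theorem 2.** *There are constants $c_0,d_0>0$ such that the following holds whenever $d\ge d_0$ and $d\le W\le2^{d/2}$. There is a class $\mathcal H$ satisfying Assumption 1, computed by one constant-depth ReLU architecture with $O(W\log W)$ connections, with the two properties below. In both, machine 1 holds the positives and machine 2 holds the negatives.*

*(i) For some distribution over instances, $\mathbb E\max_{h\in\mathcal H}\mathrm{AUC}(h)\ge0.99$, while every randomized protocol of cost at most $c_0W\sqrt d/\log d$ has $\mathbb E\,\mathrm{AUC}(f)\le0.51$. This holds even if $f$ is an arbitrary function known only to machine 2.*

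*(ii) Every deterministic protocol in which both machines always output the same scorer, with AUC at least $\max_{h\in\mathcal H}\mathrm{AUC}(h)-1/5$, has cost at least $c_0Wd/\log d$.*

Several remarks are in order.

- **Tightness.** Fix $\epsilon$ and $\zeta$, say at $1/10$. In the range of Theorem 2, the worst-case two-machine complexity is then $\widetilde\Theta(W\sqrt d)$. The lower bound also applies to the server model, since machine 2 can simulate all parties except machine 1. For fixed $K\ge2$, the exponent of $d$ in that model therefore lies between $1/2$ and $2/3$. We do not claim that the dependence on $\epsilon$ or $K$ is optimal.
- **Classification.** By Lemma 4, thresholding the same $f$ is $\epsilon$-optimal for every weighting of false positives against false negatives. The choice $\tau=1-p$ there gives ordinary agnostic classification. For instance, halfspaces on $\{0,1\}^d$ with polynomially bounded integer weights can be learned agnostically by two machines with $\widetilde O(d^{3/2}/\epsilon^2)$ bits.
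- **Generalization.** The output is determined by at most $U=8\ln(2K)/\delta^2$ scorer updates (Lemma 3), so it lies in a fixed family of size $2^{O(U(n+L))}$. Apply the bounded differences inequality and a union bound over this family and $\mathcal H$. With $O(U(n+L)/\epsilon^2)$ independent examples of each class, the guarantee then holds for the population AUC, with $2\epsilon$ and $2\zeta$ in place of $\epsilon$ and $\zeta$. For fixed $K$ this is $\widetilde O(Wd/\epsilon^4)$ examples.
- **Other resources.** The machines enumerate $\mathcal G$, which takes exponential time, and the protocol in (i) uses $O(dL/\epsilon^2)$ messages. Theorem 1 therefore does not replace CoDA as a training method, and it gives no computational speedup.

### 4.1. Analysis of the Upper Bound

Four lemmas lead to Theorem 1. All proofs are in the appendix. The first lemma bounds the cost of naming a test by the imbalance on that test.

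**Lemma 1** (One call of Algorithm 2). *Let $\ell\ge4$ be an integer. If AGREE reports "balanced", then $|v_{ab}(g)|\le12\eta$ for all $g\in\mathcal G$. Otherwise, with probability at least $1-3\cdot2^{-\ell}$, both sides obtain the same test $g$, this test satisfies $\max(s_a(g),s_b(g))\ge4\eta$, and step 4 uses $O(\ell+\lambda|v_{ab}(g)|)$ bits.*

Call an execution *good* if the conclusion of Lemma 1 holds in all its calls. A test with small imbalance is cheap to name and improves the reference. A test with large imbalance improves the scorer. The next two lemmas limit both kinds.

**Lemma 2.** *In a good execution, each pair makes at most $(d+1)/\eta^2$ reference updates in total.*

**Lemma 3.** *In a good execution, the functions $q_c$ stay positive and sum to one, and the scorer updates satisfy $\sum\tilde v^2\le8\ln(2K)$.*

**Remark.** The bound in Lemma 2 covers the whole execution. The reference is not reset when $q$ changes, because it tracks the fixed measure $\nu_a$. Resetting it would destroy the saving.

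The last lemma turns balance into optimality.

**Lemma 4.** *Suppose $|v_{ab}(g)|\le12\eta$ for all pairs and all $g\in\mathcal G$. Then $\mathrm{AUC}(f)\ge\mathrm{AUC}(h)-240K^2\eta$ for all $h\in\mathcal H$.*

*Moreover, for $\tau\in[0,1]$ let $C_\tau(S)=(1-\tau)P_+(S)-\tau P_-(S)$. Then $C_\tau(\{f\ge\tau\})\ge C_\tau(\{h\ge t\})-48K^2\eta$ for all $h\in\mathcal H$ and $t\in\mathbb R$.*

### 4.2. Analysis of the Lower Bound

**The class.** Let $D=\lfloor d/2\rfloor$, $m=\lfloor W/\log_2d\rfloor$ and $\mathcal X=[m]\times\{\pm1\}^D$. For each map $\sigma:[m]\to[D]$, the class contains
$$h_\sigma(i,z)=\mathbb I[z_{\sigma(i)}=1].$$
For $\alpha\in[-1,1]^{m\times D}$, let $P_\alpha$ draw $i$ uniformly and then draw independent signs $z_j$ with means $\alpha_{ij}$. An instance is $P_+=P_\alpha$, $P_-=P_\beta$, where machine 1 knows $\alpha$ and machine 2 knows $\beta$.

**The random instance.** Let $\gamma=1/200$ and $R=\lceil D^{1/4}\rceil$. Define levels
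$$t_r=(1-\gamma)(r/R-1),\qquad r=0,\dots,2R,$$
with spacing $\Delta=(1-\gamma)/R$. For $1\le r\le2R$, let the *edge* $e_r$ be the ordered pair formed by $t_{r-1}$ and $t_r$, with the even-indexed level first. Thus $e_1=(t_0,t_1)$ and $e_{2R}=(t_{2R},t_{2R-1})$. Also let $e_*=(t_{2R},t_1)$.

Independently for each row $i$, let $J_i=0$ with probability $\gamma$, and otherwise let $J_i$ be uniform in $[D]$. The entry $E_{ij}=(\alpha_{ij},\beta_{ij})$ equals $e_*$ if $j=J_i$, and we then call it *planted*. All other entries are independent uniform edges.

Fix a deterministic protocol of cost $B$, with transcript $\Pi$. For the analysis only, draw independent points $Z_i\sim P_\alpha(\cdot\mid i)$. Let $\mathcal N_i$ and $\mathcal P_i$ be the laws of $(Z_i,\beta,\Pi)$ given $J_i=0$ and given $J_i\ne0$, respectively.

A protocol can try to combine many small differences in a row, or to locate the planted entry. The two lemmas below limit these two routes.

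**Lemma 5.** *Let $u_{\beta,\Pi}:\mathcal X\to[0,1]$ be any function determined by $(\beta,\Pi)$, and set*
$$G_i=u_{\beta,\Pi}(i,Z_i)-\mathbb E_{z\sim P_\beta(\cdot\mid i)}\,u_{\beta,\Pi}(i,z).$$
*Then $\frac1m\sum_i\mathbb E_{\mathcal N_i}G_i\le O\big(R^{-1}\sqrt{B/m}\big)$.*

**Lemma 6.** $\frac1m\sum_i\mathrm{TV}(\mathcal N_i,\mathcal P_i)=O\big(R\sqrt{B/(mD)}+\sqrt{R/D}\big)$.

The choice $R\approx D^{1/4}$ balances the two bounds and gives the threshold $B\approx m\sqrt D$.

## 5. Conclusion

With shared randomness, unlimited local computation and improper output, two machines can maximize AUC over any $W$-bit class on $d$-bit inputs, $d\le W$, to constant accuracy with $\widetilde O(W\sqrt d)$ bits. This is optimal in the worst case for $W\le 2^{d/2}$, up to a logarithmic factor. A polynomial saving over $Wd$ persists for any fixed number of machines. We leave open whether the exponent $2/3$ in the server model can be lowered to $1/2$, and for which architectures the saving can be achieved with efficient local computation.

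## References

- Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Braverman, M. and Rao, A. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- Chen, S.-T., Balcan, M.-F., and Chau, D. H. Communication efficient distributed agnostic boosting. *AISTATS*, 2016.
- Daumé III, H., Phillips, J. M., Saha, A., and Venkatasubramanian, S. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
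- Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Guo, Z., Liu, M., Yuan, Z., Shen, L., Liu, W., and Yang, T. Communication-efficient distributed stochastic AUC maximization with deep neural networks. *ICML*, 2020.
- Guo, Z., Jin, R., Luo, J., and Yang, T. FeDXL: Provable federated learning for deep X-risk optimization. *ICML*, 2023.
- Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Hardt, M., Ligett, K., and McSherry, F. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
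- Kane, D., Livni, R., Moran, S., and Yehudayoff, A. On communication complexity of classification problems. *COLT*, 2019.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Vangapally, U., Wu, W., Chen, C., and Guo, Z. Communication-efficient federated AUC maximization with cyclic client participation. arXiv:2601.01649, 2026.
- Ying, Y., Wen, L., and Lyu, S. Stochastic online AUC maximization. *NeurIPS*, 2016.
- Yuan, Z., Guo, Z., Xu, Y., Ying, Y., and Yang, T. Federated deep AUC maximization for heterogeneous data with a constant communication complexity. *ICML*, 2021.

## A. Proof of Theorem 1

*Termination.* Lemmas 2 and 3 apply to every good initial segment of an execution. Each scorer update has $|\tilde v|\ge\delta$. By Lemma 3 there are at most $U=8\ln(2K)/\delta^2$ of them, and
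$$\sum_{\text{scorer updates}}|\tilde v|\le\frac{8\ln(2K)}{\delta}.\tag{2}$$
At most $K^2$ iterations close a pair between two reopenings. Together with Lemma 2, this bounds the number of iterations by
$$N=K^2(d+1)/\eta^2+U+K^2(U+1).$$
Take $\ell=\lceil\log_2(3N/\zeta)\rceil=O(L)$. By Lemma 1 and a union bound over the position of the first bad call, the execution is good with probability at least $1-\zeta$.

*Accuracy.* At the end of a good execution, every pair has been closed since the last change of $q$. So $|v_{ab}|\le12\eta$ on $\mathcal G$ for all pairs. For pairs on different machines this is Lemma 1. For pairs on one machine it follows from step 1, since $\mathcal G=-\mathcal G$. Lemma 4 now gives the AUC guarantee.

*Cost.* A good execution has four kinds of cost.

1. Each iteration uses $O(L)$ bits for scheduling, the integers $z_c$, the rounded values and the $O(\ell)$ term of Lemma 1. The total is $O(NL)$.
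2. A call leading to a reference update has $|v_{ab}(g)|\le5\delta/4$. By Lemmas 1 and 2, these calls add $O(K^2d\lambda\delta/\eta^2)$ bits.
3. A call leading to a scorer update has $|v_{ab}(g)|\le5|\tilde v|/4$. By Lemma 1 and (2), these calls add $O(\lambda\ln(2K)/\delta)$ bits.
4. An announcement takes $n+O(L)$ bits per recipient.

Recall that $\lambda=n/\eta$ and $n\le4W$.

For (i), $K=2$ and $\delta=\eta d^{-1/2}$, so $N=O(d/\eta^2)$. Items 2 and 3 are both $O(n\sqrt d/\eta^2)$. An update found by AGREE is already known to both machines, so only updates from pairs on one machine are announced. These have $|\tilde v|\ge\eta$, so by Lemma 3 there are $O(1/\eta^2)$ of them. The total is $O((n\sqrt d+dL)/\eta^2)$.

For (ii), relaying through the server doubles the cost of a message. With $\delta=\eta d^{-1/3}$ we have
$$U=O(d^{2/3}\ln(2K)/\eta^2),\qquad N=O(K^2d\ln(2K)/\eta^2).$$
Items 2 and 3 are $O(K^2nd^{2/3}/\eta^2)$. The announcements take $O(K(n+L)U)=O(K^2(n+L)d^{2/3}/\eta^2)$ bits. The total is $O(K^2(nd^{2/3}+dL^2)/\eta^2)$.

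Substituting $\eta$ gives both bounds. They become worst-case bounds if the protocol aborts when it exceeds them, which never happens in a good execution. $\square$

## B. Proof of Lemma 1

Suppose $z\le6n$. Then $\lambda s_c(g)\le6n$ for both sides and all tests. Since $\mathcal G=-\mathcal G$ and the scores are linear in $g$, we get $|s_c(g)|\le6\eta$. Hence $|v_{ab}(g)|\le12\eta$.

Now suppose $z>6n$. Let $c$ be the speaker and $c'$ the listener.

*The speaker finds a test.* By the definition of $z_c$, we have $\sum_g2^{\lambda s_c(g)-z}>1/2$. The tests with $\lambda s_c(g)<z-n-2$ contribute at most $2^n\cdot2^{-n-2}=1/4$ to this sum, so the remaining tests contribute at least $1/4$. Each test lies in $\Lambda_c(\ell)$ independently, with probability $\min(1,2^{\lambda s_c(g)-z+\ell})$. Step 3 therefore fails with probability at most $\exp(-2^{\ell-2})\le2^{-\ell}$. When it succeeds, $\lambda s_c(g)\ge z-n-2\ge4n$, so $s_c(g)\ge4\eta$.

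*The listener is not misled.* Since $z_{c'}\le z$, we have $\mathbb E|\Lambda_{c'}(j)|\le2^j$. The chosen test and the lists depend only on the variables $\xi$, which are independent of the strings $r$. So the probability that a test other than $g$ matches at stage $j$ is at most $2^j\cdot2^{-2j}$. Summing over $j=\ell,2\ell,\dots$ gives at most $2\cdot2^{-\ell}$.

*The call ends soon.* The chosen test satisfies
$$\xi_g\le2^{\lambda s_c(g)-z+\ell}\le2^{\lambda s_{c'}(g)-z+\ell+\lambda|v_{ab}(g)|}.$$
Thus $g\in\Lambda_{c'}(j)$ as soon as $j\ge\ell+\lambda|v_{ab}(g)|$. Stage $j$ uses $2j+1$ bits and $j$ doubles at each stage, so the total is $O(\ell+\lambda|v_{ab}(g)|)$. $\square$

## C. Proof of Lemma 2

A pair on one machine makes no reference update, because there $\tilde v>12\eta-\delta/4\ge\delta$.

Consider a pair on different machines. Extend $\nu_a$ to a probability distribution $\bar\nu$ by placing the missing mass on $\bot$. The potential $\mathrm{KL}(\bar\nu\,\|\,M_{ab})$ is nonnegative and starts at no more than $\ln(2^d+1)\le d+1$. It changes only at reference updates of this pair.

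At such an update, $|s_a(g)-s_b(g)|\le5\delta/4\le2\eta$. One of the two scores is at least $4\eta$, so $s_a(g)\ge2\eta$. Put $u=q_bg$, which takes values in $[-1,1]$. By Hoeffding's lemma, the potential decreases by
$$\eta\,\bar\nu(u)-\ln M_{ab}(e^{\eta u})\ \ge\ \eta\big(\bar\nu(u)-M_{ab}(u)\big)-\frac{\eta^2}2\ =\ \eta s_a(g)-\frac{\eta^2}2\ \ge\ \eta^2 .\qquad\square$$

## D. Proof of Lemma 3

Let $\theta=\tilde v/2$, so that $|\theta|\le1/2$. The update adds $\theta q_aq_bg$ to $q_a$ and subtracts it from $q_b$, which preserves the sum. Both multipliers are at least $1/2$, which preserves positivity.

The potential $\sum_c\nu_c(\ln(1/q_c))$ is nonnegative and starts at $\ln(2K)$. We use $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $\nu_a(1)+\nu_b(1)\le1$. An update decreases the potential by
$$\nu_a\big(\ln(1+\theta q_bg)\big)+\nu_b\big(\ln(1-\theta q_ag)\big)\ \ge\ \theta v_{ab}(g)-\theta^2\ \ge\ \frac{\tilde v^2}4-\frac{|\tilde v|\delta}8\ \ge\ \frac{\tilde v^2}8 .$$
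Summing over the updates proves the claim. $\square$

## E. Proof of Lemma 4

Define the measures $\widetilde P_+=f\cdot(P_++P_-)$ and $\widetilde P_-=(1-f)\cdot(P_++P_-)$. Summing the imbalances over all pairs gives
$$2\sum_{a,b}v_{ab}(g)=P_+((1-f)g)-P_-(fg)=(P_+-\widetilde P_+)(g)=-(P_--\widetilde P_-)(g).\tag{3}$$
For every test, this has absolute value at most $\rho:=24K^2\eta$.

Let $h\in\mathcal H\cup\{f\}$. Since $\mathcal X$ is finite, each indicator $\mathbb I[h\ge t]$ or $\mathbb I[h>t]$ is a test or is zero. The constant $1$ is also a test.

For fixed $x'$, the function $x\mapsto\psi(h(x)-h(x'))$ is the average of two such indicators. For fixed $x$, the function $x'\mapsto\psi(h(x)-h(x'))$ is $1$ minus such an average. As $\widetilde P_+$ has mass at most $2$,
$$|\mathrm{AUC}(h)-A(h;\widetilde P_+,\widetilde P_-)|\le|A(h;P_+-\widetilde P_+,P_-)|+|A(h;\widetilde P_+,P_--\widetilde P_-)|\le\rho+4\rho.\tag{4}$$

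Next, $f$ maximizes $A(\cdot\,;\widetilde P_+,\widetilde P_-)$ over all scorers. To see this, take two distinct points $x,x'$ and write $\psi=\psi(h(x)-h(x'))$. Together they contribute a nonnegative multiple of
$$f(x)(1-f(x'))\,\psi+f(x')(1-f(x))\,(1-\psi).$$
The coefficient of $\psi$ is $f(x)-f(x')$, so ordering by $f$ is best. Applying (4) to $f$ and to $h$ gives $\mathrm{AUC}(f)\ge\mathrm{AUC}(h)-10\rho$, which is the first claim.

For the second claim, (3) shows that on upper level sets $S$ of $h$ or $f$, the value $C_\tau(S)$ is within $\rho$ of
$$(1-\tau)\widetilde P_+(S)-\tau\widetilde P_-(S)=\sum_{x\in S}(f(x)-\tau)(P_++P_-)(x).$$
This sum is maximized by $S=\{f\ge\tau\}$, so the loss is at most $2\rho$. $\square$

## F. Proof of Theorem 2

*The class.* We have $|\mathcal X|=m2^D\le2^d$ and $|\mathcal H|=D^m\le2^W$. A network computes $h_\sigma$ as follows.

1. From the binary digits of $i$, a layer of $m$ ReLU units computes the one-hot code of $i$.
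2. A linear layer with $0/1$ weights, which store $\sigma$, outputs the binary digits of $\sigma(i)$.
3. For each $j\in[D]$, one unit computes $\mathrm{ReLU}\big(\frac{1+z_j}2-\mathrm{dist}(\sigma(i),j)\big)$. Here $\mathrm{dist}$ is the Hamming distance between binary codes, which is affine in the digits of $\sigma(i)$.

The sum of the last units is $h_\sigma(i,z)$. The network has $O((m+D)\log W)=O(W\log W)$ connections.

Since $h_\sigma$ takes values in $\{0,1\}$,
$$\mathrm{AUC}(h_\sigma)=\frac12+\frac1{4m}\sum_i(\alpha_{i,\sigma(i)}-\beta_{i,\sigma(i)}).\tag{5}$$

*Part (i).* Take $\sigma(i)=J_i$ when $J_i\ne0$, and $\sigma(i)=1$ otherwise. A uniform edge has expected difference zero. By (5),
$$\mathbb E\,\mathrm{AUC}(h_\sigma)=\frac12+\frac{(1-\gamma)^2(2-1/R)}4\ge1-\gamma-\frac1{4R},$$
which is at least $0.99$ for large $d$.

Now consider a protocol of cost $B$. By averaging we may fix its coins, so the output $f$ of machine 2 is a function of $(\beta,\Pi)$. Put
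$$u_{\beta,\Pi}(x)=\sum_{x'}P_\beta(x')\,\psi(f(x)-f(x')).$$
Then $P_\alpha(u_{\beta,\Pi})=\mathrm{AUC}(f)$, and $P_\beta(u_{\beta,\Pi})=1/2$ by symmetry. The variable $G_i$ of Lemma 5 is a function of $(Z_i,\beta,\Pi)$ with $|G_i|\le1$. Therefore
$$\mathbb E\,\mathrm{AUC}(f)-\frac12=\frac1m\sum_i\mathbb E\,G_i\le\frac1m\sum_i\Big(\mathbb E_{\mathcal N_i}G_i+2\,\mathrm{TV}(\mathcal N_i,\mathcal P_i)\Big).$$
By Lemmas 5 and 6 with $R=\lceil D^{1/4}\rceil$, the right side is at most
$$O\Big(\sqrt{B/(m\sqrt D)}+D^{-3/8}\Big).$$
This is at most $0.01$ when $d$ is large and $B$ is at most a small constant times $m\sqrt D=\Theta(W\sqrt d/\log d)$.

*Part (ii).* Consider sign matrices in which every row has exactly $\lfloor D/2\rfloor$ entries equal to $+1$. There are $T\ge2^D/(D+1)$ possible rows. A given matrix agrees in more than $m/2$ rows with at most $2^mT^{m/2}$ matrices. Greedy selection therefore gives a family of at least $T^{m/2}2^{-m}=2^{\Omega(mD)}$ matrices, any two of which differ in at least $m/2$ rows.

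Let $\alpha\ne\alpha'$ belong to this family. Every row in which they differ contains a coordinate with values $(+1,-1)$ and one with values $(-1,+1)$. By (5), the best AUC is at least $3/4$ on both instances $(\alpha,\alpha')$ and $(\alpha',\alpha)$.

Suppose $(\alpha,\alpha)$ and $(\alpha',\alpha')$ had the same transcript. The two mixed instances would then have that transcript too. Each machine's output depends only on its input and the transcript, and the outputs agree on all four instances. So one scorer $f$ would be returned on all four. But
$$A(f;P_\alpha,P_{\alpha'})+A(f;P_{\alpha'},P_\alpha)=1,$$
while both terms must be at least $3/4-1/5>1/2$. Hence the instances $(\alpha,\alpha)$ have distinct transcripts, and the cost is $\Omega(mD)=\Omega(Wd/\log d)$. $\square$

## G. Proof of Lemma 5

Information is measured in nats, so $H(\Pi)\le B$. The rows $\alpha_i$ are independent given $(\beta,J)$, and hence $\sum_iI(\alpha_i;\Pi\mid\beta,J)\le B$. Let $I_i$ be the $i$-th term conditioned on $J_i=0$. Then $\sum_iI_i\le B/\gamma$.

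Fix $i$ and values of $(\beta,J)$ with $J_i=0$, and drop the row index. Both edges at an odd level are equally likely, so $\alpha_j=\beta_j+\Delta\omega_j$ with independent uniform signs $\omega_j$. In particular, $Z=Z_i$ has exactly the law $P_\beta(\cdot\mid i)$.

Let $Y$ be any variable that is independent of $Z_j$ given $\alpha_j$, and put $y=\mathbb E[\omega_j\mid Y]$. Given $Y$, the sign $Z_j$ has mean $\beta_j+\Delta y$. Bounding KL divergence by $\chi^2$ divergence gives
$$I(Z_j;Y)\le\frac{\Delta^2\,\mathbb Ey^2}{1-\beta_j^2}.$$
Pinsker's inequality gives $I(\alpha_j;Y)\ge\mathbb Ey^2/2$. Since $1-\beta_j^2\ge\gamma$, we obtain $I(Z_j;Y)\le\kappa I(\alpha_j;Y)$ with $\kappa=2\Delta^2/\gamma$.

The coordinates are independent, and $Z_{<j}$ is generated from $\alpha_{<j}$ with fresh randomness. Thus
$$I(Z;\Pi)=\sum_jI(Z_j;\Pi,Z_{<j})\le\kappa\sum_jI(\alpha_j;\Pi,Z_{<j})\le\kappa\sum_jI(\alpha_j;\Pi,\alpha_{<j})=\kappa\,I(\alpha_1,\dots,\alpha_D;\Pi).$$

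Given $(\beta,J,\Pi)$, the mean of $G_i$ is at most the total variation distance between the conditional law of $Z_i$ and $P_\beta(\cdot\mid i)$. By the inequalities of Pinsker and Jensen, $\mathbb E_{\mathcal N_i}G_i\le\sqrt{\kappa I_i/2}$. Averaging over $i$ and using $\Delta\le1/R$ proves the lemma. $\square$

## H. Proof of Lemma 6

Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard facts that $\mathsf h$ is a metric, $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. Implied constants may depend on the fixed number $\gamma$.

*Step 1: conditioning.* For an unplanted entry $E_{ij}=e_r$, let $V_{ij}$ be $r-1$ or $r$ according to a fair coin. For a planted entry, let $V_{ij}=0$. Put $S=(J,V,Z)$.

Given $S$, the entries are independent, and in each entry at least one of $\alpha_{ij},\beta_{ij}$ is determined. Independence gives $\sum_{i,j}I(E_{ij};\Pi\mid S)\le B$. If $I_{ij}$ is the $(i,j)$ term conditioned on $J_i=0$, then
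$$\sum_{i,j}I_{ij}\le B/\gamma.\tag{6}$$

Fix $(i,j)$, and let $S^-$ be $S$ without $J_i,V_{ij},Z_{ij}$. The joint law of $S^-$ and all other entries is the same given $J_i=0$ as given $J_i=j$. In both cases these variables are independent of $(E_{ij},V_{ij},Z_{ij})$.

Draw them from this law, set $E_{ij}=(s,t)$, and run the protocol. Let $\Gamma_{(s,t)}$ be the resulting law of $(S^-,\Pi)$. Given $S^-$, the two machines' inputs are independent. Since the inputs producing a given transcript form a rectangle,
$$\Gamma_{(s,t)}=F_s\cdot F'_t\tag{7}$$
for nonnegative functions $F_s,F'_t$ of $(S^-,\Pi)$. For the same reason, the conditional law of $\beta$ given $(S^-,\Pi)$ does not depend on $s$.

*Step 2: walking along the levels.* Condition on $J_i=0$. For each $1\le r\le2R-1$, the event $\{V_{ij}=r,\ Z_{ij}=1\}$ has probability at least $\gamma/(4R)$. Given this event, $E_{ij}$ is $e_r$ or $e_{r+1}$, each with probability at least $\gamma/4$.

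Let $\bar\Gamma$ be the corresponding mixture of $\Gamma_{e_r}$ and $\Gamma_{e_{r+1}}$. On this event, $I(E_{ij};\Pi\mid S^-)=I(E_{ij};S^-,\Pi)$ is at least
$$\frac\gamma4\Big(\mathsf h^2(\Gamma_{e_r},\bar\Gamma)+\mathsf h^2(\Gamma_{e_{r+1}},\bar\Gamma)\Big)\ge\frac\gamma8\,\mathsf h^2(\Gamma_{e_r},\Gamma_{e_{r+1}}).$$
Summing over $r$ gives $\sum_r\mathsf h^2(\Gamma_{e_r},\Gamma_{e_{r+1}})=O(RI_{ij})$. The triangle and Cauchy-Schwarz inequalities then give
$$\mathsf h^2(\Gamma_{e_1},\Gamma_{e_{2R}})=O(R^2I_{ij}).$$

*Step 3: passing to the planted entry.* Write $e_1=(s,t)$ and $e_{2R}=(s',t')$, so that $e_*=(s',t)$. By (7) and the AM-GM inequality,
$$\begin{aligned}\mathsf h^2(\Gamma_{(s,t)},\Gamma_{(s',t)})+\mathsf h^2(\Gamma_{(s,t')},\Gamma_{(s',t')})&=4-2\sum\sqrt{F_sF_{s'}}\,(F'_t+F'_{t'})\\&\le4-4\sum\sqrt{F_sF_{s'}F'_tF'_{t'}}\;=\;2\,\mathsf h^2(\Gamma_{e_1},\Gamma_{e_{2R}}).\end{aligned}$$
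Hence $\mathrm{TV}(\Gamma_{e_*},\Gamma_{e_1})=O(R\sqrt{I_{ij}})$.

The pairs $e_*$ and $e_1$ have the same second component. By Step 1, adjoining $\beta$ to both experiments does not increase this distance. Neither does adjoining an independent sign $Z_{ij}$ with mean $t_{2R}$.

Now keep only $(Z_i,\beta,\Pi)$. The experiment with $e_*$ yields the law $\mathcal P_{ij}$ of this triple given $J_i=j$. Call the law from the experiment with $e_1$ by the name $\mathcal F_{ij}$. We have shown that
$$\mathrm{TV}(\mathcal P_{ij},\mathcal F_{ij})=O(R\sqrt{I_{ij}}).\tag{8}$$

*Step 4: averaging over the position.* The law $\mathcal F_{ij}$ is obtained from the experiment with $J_i=0$ by reweighting with the density
$$w_j=2R\;\mathbb I[E_{ij}=e_1]\;\frac{1+t_{2R}Z_{ij}}{1+t_0Z_{ij}}.$$
Given $J_i=0$, the variables $w_1,\dots,w_D$ are independent, have mean one and lie in $[0,4R/\gamma]$. Each therefore has variance $O(R)$, and
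$$\mathrm{TV}\Big(\frac1D\sum_j\mathcal F_{ij},\ \mathcal N_i\Big)\le\frac12\,\mathbb E\Big|\frac1D\sum_jw_j-1\Big|=O(\sqrt{R/D}).$$
Since $\mathcal P_i=\frac1D\sum_j\mathcal P_{ij}$, inequality (8) gives
$$\mathrm{TV}(\mathcal N_i,\mathcal P_i)=O\Big(\frac RD\sum_j\sqrt{I_{ij}}+\sqrt{R/D}\Big).$$
Averaging over $i$ and applying Jensen's inequality with (6) completes the proof. $\square$
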